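\documentclass{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the size of branch-and-bound trees for robust regression with a saturated loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a fixed dimension $d$, a linear model that fits as many of $N$ points as possible within a given error can be computed in time polynomial in $N$. This problem is also often written as a big-$M$ mixed-integer program and passed to a branch-and-bound solver. We ask whether branch-and-bound is polynomial on this program when it makes the best possible branching decisions. The answer changes exactly when it is allowed to branch on $d$ binary variables at once. With fewer than $d$ variables, which includes the usual branching as soon as $d\geq 2$, the smallest tree has $N^{\Theta(\log N)}$ leaves in the worst case, and is thus neither polynomial nor exponential. With sums of at most $d$ variables, $\O(N^{d+1})$ leaves always suffice. The lower bound is unconditional. For any fixed $\gamma>0$, it holds even if every node receives for free all the valid inequalities that involve at most $N^{1-\gamma}$ binary variables.
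\end{abstract}

\section{Introduction}
\label{sec:intro}

A simple way to protect a regression model from outliers is to count the points whose error exceeds a threshold and to minimize this count. The resulting problem is known as saturated $\ell_0$-loss minimization, bounded-error estimation or maximum consensus. It is NP-hard, and W[1]-hard with respect to the dimension $d$ \citep{Chin18}. For a fixed $d$, however, \citet{Lauer18} solves it in time polynomial in the number of data, $N$, by going through the models determined by $d$ points. His experiments compare this enumeration with a general-purpose solver applied to the natural mixed-integer linear program (MILP), which has one binary variable per point. For $d=3$ and $N=1000$, the enumeration takes 25 minutes and the solver does not finish in ten hours, a gap that he attributes to the exponential worst case of mixed-integer programming.

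This particular MILP has only $d$ continuous variables and encodes a polynomial problem, so the worst case of general MILPs need not apply to it. The solver might simply be choosing the wrong variables to branch on, or missing the right cuts. We therefore ask the following question: {\em how large is the smallest branch-and-bound tree for this MILP?}

Let $T_{d,r}(N)$ be the worst-case number of leaves of the smallest tree when each branching involves at most $r$ binary variables. We show that, for all fixed $d$ and $r\geq 1$,
\begin{equation}\label{eq:main}
	T_{d,r}(N)=\begin{cases} N^{\Theta(\log N)}, & \mbox{if } r<d,\\ \O(N^{d+1}), & \mbox{if } r\geq d.\end{cases}
\end{equation}
In particular, no rule for branching on single variables is polynomial even for fitting a straight line in the plane, although exponential trees can always be avoided. The first line of~\eqref{eq:main} is unchanged if the solver is given, at every node, all the valid inequalities with at most $N^{1-\gamma}$ binary variables, for a fixed $\gamma>0$. These include the two standard remedies for big-$M$ programs: tightening the constants along the tree \citep{Belotti16} and adding the cuts derived from infeasible subsystems \citep{Codato06}. The threshold $r=d$ is the size of the subsets enumerated by \citet{Lauer18}.

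The closest results are the recent ones of \citet{Meng26} for the saturated square loss and of \citet{Xu26} for convex programs with indicators. They obtain polynomial trees in fixed dimension by changing the formulation, with optimality conditions that remove feasible points. They leave aside the smallest trees of the unchanged MILP, for which we know of no earlier superpolynomial lower bound or subexponential upper bound in fixed dimension. Lower bounds for all algorithms, such as those of \citet{Chin18}, or of \citet{Munteanu26} for linear classification, are conditional and necessarily polynomial for a fixed $d$. Exponential lower bounds on branch-and-bound trees are known for other integer programs \citep{Jeroslow74,Dey23}. The effect of the number of variables in a disjunction was studied by \citet{Basu22} on Jeroslow's example and, in proof complexity, by \citet{Esteban04}.

The main difficulty in the lower bound is geometric. All the conflicts between the binary variables must be produced by slabs of $\R^d$, which create only polynomially many cells. We exploit the fact that declaring a point to be an outlier puts no constraint on the model, so that the same cell has to be examined under many different sets of discarded points.

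\paragraph{Notation} Vectors are in bold and $[m]=\{1,\dots,m\}$. The symbol $\I{E}$ stands for 1 if the condition $E$ holds and for 0 if not, and $\prec$ is the strict lexicographic order of $\R^d$. The constants hidden in $\O$, $\Omega$ and $\Theta$ may depend on $d$ and $\gamma$.

\paragraph{Paper organization} The MILP and its trees are defined in Section~\ref{sec:pb}. The two upper bounds in~\eqref{eq:main} are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}
\label{sec:pb}

\subsection{Robust regression via mixed-integer programming}

An {\em instance} consists of a data set $\{(\g x_i,y_i)\}_{i\in I}\subset\R^d\times\R$ with $|I|=N$, a threshold $\epsilon>0$ and a box $\W=[-W,W]^d$ of admissible models. For $i\in I$ and $A\subseteq I$, let
$$
	P_i=\{\g w\in\W : |y_i-\g w^T\g x_i|\leq\epsilon\},\qquad P_A=\W\cap\bigcap_{i\in A}P_i .
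$$
The point $i$ is an {\em inlier} of $\g w$ if $\g w\in P_i$, and an {\em outlier} otherwise. The saturated loss of $\g w\in\W$ is its number of outliers, $J_0(\g w)=\sum_{i\in I}\I{\g w\notin P_i}$. Throughout the paper, $k$ denotes the minimum of $J_0$ over $\W$. This is also the optimal value of the following program, used in Section~5.1 of \citet{Lauer18}.

\begin{problem}[Big-$M$ formulation]\label{pb:milp}
Given an instance and a constant $M>0$ such that $|y_i-\g w^T\g x_i|\leq\epsilon+M$ for all $i\in I$ and $\g w\in\W$, solve
\begin{equation}\label{eq:milp}
	\min_{\g w\in\W,\ \g\beta\in\{0,1\}^I}\ \sum_{i\in I}\beta_i,\quad\mbox{s.t. }\ |y_i-\g w^T\g x_i|\leq\epsilon+M\beta_i,\quad i\in I.
\end{equation}
\end{problem}

The feasible set $\F$ of~\eqref{eq:milp} is made of the pairs $(\g w,\g\beta)\in\W\times\{0,1\}^I$ such that $\beta_i=0$ implies $\g w\in P_i$. Our results hold for all admissible values of $M$.

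\subsection{Branch-and-bound trees}

\begin{definition}[Tree of width $r$]
A tree of width $r$ is a finite rooted tree in which every internal node carries a set $B\subseteq I$ with $|B|\leq r$, and each of its children carries a polyhedron $Q\subseteq\R^B$. The polyhedra of these children must cover $\{0,1\}^B$. The branching constraints of a node $\nu$ are the conditions $(\beta_i)_{i\in B}\in Q$ met on the path from the root to $\nu$, and $\F_\nu$ is the set of points of $\F$ that satisfy them. The size of the tree is its number of leaves.
\end{definition}

The usual dichotomy between $\beta_i=0$ and $\beta_i=1$ has width 1. The one between $\sum_{i\in B}\beta_i\leq 0$ and $\sum_{i\in B}\beta_i\geq1$ has width $|B|$.

\begin{definition}[Bounds and complete trees]
The bound $L_0(\nu)$ is the value of~\eqref{eq:milp} when $\g\beta$ is relaxed to $[0,1]^I$ and the branching constraints of $\nu$ are added. It is $+\infty$ if this linear program is infeasible. For $s\geq1$, the bound $L_s(\nu)$ is obtained by also adding every linear inequality that is valid on $\F_\nu$ and involves at most $s$ entries of $\g\beta$, together with any entries of $\g w$. A node is closed for $L_s$ if $L_s(\nu)>k-1$, and a tree is complete for $L_s$ if all its leaves are closed.
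\end{definition}

A solver abandons a node when its relaxation is infeasible, has an integral optimal solution, or has a value that rounds up to at least the cost of the best known solution. The node is closed in all three cases. Thus, any run of branch-and-bound with such cuts yields a complete tree, regardless of its heuristics, node selection and branching rule. As in \citet{Dey23}, a branching is not required to cut off the solution of the current relaxation.

The quantity $T_{d,r}(N)$ in~\eqref{eq:main} is the maximum, over the programs~\eqref{eq:milp} with $N$ points in dimension $d$, of the smallest size of a tree of width $r$ that is complete for $L_0$.

\section{Complete trees of subexponential size with respect to $N$}
\label{sec:upper}

Both constructions in this section rest on Helly's theorem: a finite family of convex subsets of $\R^d$ with an empty intersection has a subfamily of at most $d+1$ sets with an empty intersection.

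When $P_A\neq\emptyset$, let $\g w_A$ be the lexicographically smallest point of $P_A$. The next lemma is standard \citep[see][]{Amenta94}.

\begin{lemma}\label{lem:basis}
If $P_A\neq\emptyset$, then $\g w_A=\g w_B$ for some $B\subseteq A$ with $|B|\leq d$.
\end{lemma}
\begin{proof}
The convex set $C=\{\g w\in\W:\g w\prec\g w_A\}$ and the sets $P_i$, $i\in A$, have no common point. By Helly's theorem, the same is true of at most $d+1$ of these sets. One of them is $C$, because all the others contain $\g w_A$. Let $B$ index the remaining ones. Then, $P_B$ contains $\g w_A$ and no smaller point.
\end{proof}

Consequently, every nonempty $P_A$ meets the set of candidate models
\begin{equation}\label{eq:V}
	V=\{\g w_B : B\subseteq I,\ |B|\leq d,\ P_B\neq\emptyset\},\qquad |V|\leq (N+1)^d .
\end{equation}

\subsection{Branching on single variables}

Algorithm~\ref{alg:single} considers the candidates that fit the points already declared to be inliers, and branches on the point that they most often classify as an outlier. This is a form of the halving strategy of online learning \citep{Littlestone88}, which has been combined with Helly-type arguments by \citet{Maass94} and \citet{Hanneke21}.

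\begin{algorithm}
\caption{$\textsc{Branch}(Z,X)$, started from $Z=X=\emptyset$\label{alg:single}}
\begin{algorithmic}
\REQUIRE the index sets $Z$ and $X$ of the variables fixed to 0 and to 1 at the current node.
\IF {$P_Z=\emptyset$ or $P_{I\setminus X}\neq\emptyset$}
	\STATE Make the node a leaf.
\ELSE
	\STATE Choose $i\in I\setminus(Z\cup X)$ that minimizes $|V\cap P_{Z\cup\{i\}}|$.
	\STATE Create the child $\beta_i=0$ and call $\textsc{Branch}(Z\cup\{i\},X)$.
	\STATE Create the child $\beta_i=1$ and call $\textsc{Branch}(Z,X\cup\{i\})$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
For every instance, Algorithm~\ref{alg:single} builds a tree of width 1 that is complete for $L_0$ and has at most $(N+1)^{1+d(d+1)\ln(N+1)}$ leaves.
\end{theorem}
\begin{proof}
If $P_Z=\emptyset$, the relaxation is infeasible. If $P_{I\setminus X}\neq\emptyset$, some model has at most $|X|$ outliers, and the bound is at least $|X|\geq k$. Thus, the leaves are closed.

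At an internal node, $V\cap P_Z$ is not empty and Helly's theorem gives a set $A\subseteq I\setminus X$ with $|A|\leq d+1$ and $P_A=\emptyset$. Every model of $V\cap P_Z$ has an outlier in $A\setminus Z$. Hence, there is an index to choose from, and the chosen one satisfies
$$
	|V\cap P_{Z\cup\{i\}}|\leq\Big(1-\frac1{d+1}\Big)|V\cap P_Z| .
$$
It follows that $1\leq|V|\exp(-|Z|/(d+1))$ at every internal node. By~\eqref{eq:V}, a path from the root therefore fixes at most $t=1+\lfloor d(d+1)\ln(N+1)\rfloor$ variables to 0. Such a path has length at most $N$, and a leaf is determined by the set of depths at which its path fixes a variable to 0. So, there are at most $\sum_{j\leq t}\binom Nj\leq(N+1)^t$ leaves.
\end{proof}

\paragraph{Remark} Theorem~\ref{thm:single} does not extend to the saturated losses $\min(|e|,\epsilon)^p$ with $p\in\{1,2\}$. Their big-$M$ programs minimize $\sum_i(t_i^p+\epsilon^p\beta_i)$ subject to $t_i\geq0$ and $|y_i-\g w^T\g x_i|\leq t_i+M\beta_i$. Take $d=1$, $x_i=1$, $y_i=\pm\epsilon/2$ in equal numbers and $M\geq4\epsilon$. The optimal value is at least $N\epsilon^p/4$. At a node with $h$ fixed variables, setting $w=0$ and the free $\beta_i$ to $1/8$ costs at most $(h+(N-h)/8)\epsilon^p$, which is smaller for $h\leq N/8$. Thus, branching on single variables without cuts requires at least $2^{N/8}$ leaves.

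\subsection{Branching on sums of $d$ variables}

With width $d$, a branching constraint can record that a given subset of $d$ points has already been dealt with, and this record remains available in the rest of the tree. The use of one side of a disjunction to store a proved statement is the device by which \citet{Beame18} simulate cutting-plane proofs.

\begin{theorem}\label{thm:sums}
Every instance has a tree of width $d$ that is complete for $L_0$ and has at most $(N+1)^{d+1}$ leaves. All its disjunctions are of the form ``\,$\sum_{i\in B}\beta_i\leq0$ or $\sum_{i\in B}\beta_i\geq1$''.
\end{theorem}
\begin{proof}
List the sets $B$ that occur in~\eqref{eq:V} as $B_1,\dots,B_K$, in such a way that $\g w_{B_1}\succeq\dots\succeq\g w_{B_K}$ and $B_K=\emptyset$. Note that $K\leq(N+1)^d$. Let $\nu_1$ be the root. For $t<K$, give $\nu_t$ a child $\mu_t$ with the constraint $\sum_{i\in B_t}\beta_i\leq0$ and a child $\nu_{t+1}$ with the constraint $\sum_{i\in B_t}\beta_i\geq1$. Set $\mu_K=\nu_K$.

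Below $\mu_t$, branch in turn on each $\beta_i$ such that $P_{B_t\cup\{i\}}=\emptyset$, always continuing in the child $\beta_i=1$. The children $\beta_i=0$ have infeasible relaxations. This creates at most $N+1$ leaves for each $t$, and it remains to show that the last one is closed.

Let $i$ be an outlier of $\g w_{B_t}$. If $P_{B_t\cup\{i\}}=\emptyset$, then $\beta_i$ has been fixed to 1. Otherwise, $\g w_{B_t\cup\{i\}}\succ\g w_{B_t}$, and Lemma~\ref{lem:basis} gives $t'<t$ with $B_{t'}\subseteq B_t\cup\{i\}$. The relaxation at this leaf contains both $\sum_{j\in B_{t'}}\beta_j\geq1$ and $\sum_{j\in B_t}\beta_j\leq0$, which again force $\beta_i=1$. Therefore, its value is at least $J_0(\g w_{B_t})\geq k$.
\end{proof}

Theorems~\ref{thm:single} and~\ref{thm:sums} concern the size of the trees. They do not provide faster algorithms than enumeration, since both constructions use the set $V$, which already contains an optimal model.

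\subsection{Dependence on the number of outliers}

Both bounds can be made independent of $N$ with the set-pair inequality of \citet{Bollobas65}. It states that there are at most $\binom{a+b}{a}$ pairs of sets $(A_j,X_j)$ with $|A_j|\leq a$ and $|X_j|\leq b$ such that $A_j\cap X_{j'}=\emptyset$ if and only if $j=j'$.

\begin{proposition}\label{prop:kernel}
For $k\geq1$, the number $N$ can be replaced by $(d+1)\binom{k+d}{d+1}$ in the bounds on the smallest tree size given by Theorems~\ref{thm:single} and~\ref{thm:sums}.
\end{proposition}
\begin{proof}
Let $\mathcal C$ be the family of the sets $A\subseteq I$ with $|A|\leq d+1$ and $P_A=\emptyset$. By Helly's theorem, $P_{I\setminus X}\neq\emptyset$ if and only if $X$ meets all the members of $\mathcal C$. Hence, the smallest such $X$ has $k$ elements. Take a minimal subfamily $\mathcal C'\subseteq\mathcal C$ whose members cannot all be met by $k-1$ elements. For each $A\in\mathcal C'$, some set of at most $k-1$ elements meets all the other members of $\mathcal C'$, and it necessarily misses $A$. Thus, $|\mathcal C'|\leq\binom{k+d}{d+1}$.

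The instance restricted to the union of the members of $\mathcal C'$ still has optimal value $k$. A complete tree for this smaller instance is complete for the original one, because adding points cannot decrease $L_0$.
\end{proof}

\section{A superpolynomial lower bound for widths less than $d$}
\label{sec:lower}

We now fix $d\geq2$ and build a data set on which all complete trees of width $d-1$ are large. The data are divided into groups, placed at the leaves of a hierarchy of depth $H$, and they have two properties. First, any $d-1$ points located under a given position of the hierarchy can be turned into inliers by moving down a single level. Second, near each group, there is a fractional solution that satisfies all the sparse cuts and costs much less than $k$. Sections~\ref{sec:data} and~\ref{sec:frac} establish these properties and Section~\ref{sec:count} counts the leaves.

\subsection{Construction of the data set}
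\label{sec:data}

Let $n=d^2$ and consider the alphabet $\A=\{0,\dots,n-1\}$. The {\em type} of a letter $\alpha$ is $\tau(\alpha)=1+(\alpha\bmod d)$, so that there are $d$ letters of each of the $d$ types. Given positive integers $H$ and $G$, the data are indexed by the triples
$$
	(a,q,j)\in\A^H\times[d]\times[G],
$$
and by $N-dGn^H$ additional {\em padding} indexes. We call the word $a$ the {\em group} of $(a,q,j)$ and $q$ its {\em class}.

\begin{definition}[Accepted and rejected indexes]\label{def:accept}
Let $c$ be a word of length $|c|\leq H$. If $c$ is not a prefix of $a$, let $h$ be the first position with $c_h\neq a_h$. Then, $c$ rejects the index $(a,q,j)$ if $q=\tau(c_h)$, and accepts it otherwise. If $c$ is a prefix of $a$, it does neither. Padding indexes are accepted by all words.
\end{definition}

An index that is accepted or rejected by $c$ remains so when $c$ is extended. We first realize this pattern with affine functions of one variable. The construction nests flattened copies of a fixed configuration, in the manner of \citet{Horton83}.

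\begin{lemma}\label{lem:nested}
Let $b=4n$ and $R=b(1+24dn^2)$. There are numbers $u_a\in[0,1/4]$ and affine functions $f_{a,q}:\R\to\R$, for $a\in\A^H$ and $q\in[d]$, such that $\sum_{q=1}^df_{a,q}=0$ and
\begin{equation}\label{eq:margin}
	f_{v,q}(u_v)-f_{a,q}(u_v)\geq R^{-H}/4
\end{equation}
whenever $v\in\A^H$ accepts the indexes $(a,q,j)$.
\end{lemma}
\begin{proof}
Define
$$
	u_a=\sum_{h=1}^Ha_hb^{-h},\qquad \theta_{a,h}(u)=b^h\Big(u-\sum_{l<h}a_lb^{-l}\Big),\qquad \phi_\alpha(\theta)=n^2+2\alpha\theta-\alpha^2,
$$
and
$$
	f_{a,q}(u)=\sum_{h=1}^HR^{-h}\big(1-d\,\I{q=\tau(a_h)}\big)\,\phi_{a_h}\big(\theta_{a,h}(u)\big).
$$
These functions are affine and their sum over $q$ is zero. Since $(n-1)/(b-1)\leq1/4$, we have $u_a\in[0,1/4]$ and $\theta_{v,h}(u_v)\in[v_h,v_h+1/4]$.

Let $\lambda$ be the first position at which $a$ and $v$ differ, and let $q\neq\tau(v_\lambda)$. The terms with $h<\lambda$ cancel in the left-hand side of~\eqref{eq:margin}.

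For $h=\lambda$, both functions $\phi$ are evaluated at the same point $\theta\in[v_\lambda,v_\lambda+1/4]$, where they are positive. The factor $1-d\,\I{q=\tau(\cdot)}$ equals 1 for $v_\lambda$ and is at most 1 for $a_\lambda$. So, this term is at least $R^{-\lambda}$ times
$$
	\phi_{v_\lambda}(\theta)-\phi_{a_\lambda}(\theta)=(\theta-a_\lambda)^2-(\theta-v_\lambda)^2\geq\frac9{16}-\frac1{16}=\frac12 .
$$

For $h>\lambda$, the numbers $u_v$, $\sum_{l<h}a_lb^{-l}$ and $\sum_{l<h}v_lb^{-l}$ lie in a common interval of length $nb^{-\lambda}$. Both arguments of $\phi$ are therefore at most $nb^{h-\lambda}$ in absolute value, and both values of $\phi$ are at most $3n^2b^{h-\lambda}$ in absolute value. Together, these terms change the sum by at most
$$
	6dn^2R^{-\lambda}\sum_{l\geq1}(b/R)^l=6dn^2R^{-\lambda}\frac b{R-b}=\frac{R^{-\lambda}}4 .
$$
The left-hand side of~\eqref{eq:margin} is thus at least $R^{-\lambda}/4\geq R^{-H}/4$.
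\end{proof}

Next, we replace each function by $G$ data points. General position is meant as in Assumption~1 of \citet{Lauer18}: any $d+1$ of the vectors $(y_i,\g x_i)$ are linearly independent.

\begin{lemma}\label{lem:data}
For every $N\geq dGn^H$, there is an instance with $N$ points in general position, described by rational numbers of $\O(\log N)$ bits, and there are models $\g w_v(\sigma,\rho)\in\W$, for $v\in\A^H$, $\sigma\in\{-1,+1\}$ and $\rho\in\{2,4,\dots,4G+2\}$, such that
\begin{itemize}
	\item[i)] for each $v$, $\g w_v(\sigma,\rho)$ is an affine function of the pair $(\sigma,\sigma\rho)$;
	\item[ii)] the inliers of $\g w_v(\sigma,\rho)$ include the indexes accepted by $v$, as well as the indexes $(v,q,j)$ that satisfy one of the conditions
	\begin{equation}\label{eq:kept}
		q=1\mbox{ and }\sigma(\rho-4j+1)>0,\qquad q=2\mbox{ and }\sigma(4j+1-\rho)>0,\qquad q\geq3;
	\end{equation}
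	\item[iii)] $n^H(G-1)\leq k\leq n^HG$.
\end{itemize}
\end{lemma}
\begin{proof}
Write a model as $\g w=(z_1,\dots,z_{d-1},u)$ and set $z_d=-(z_1+\dots+z_{d-1})$. With $\Gamma=(4G+9)R^H$, the {\em local coordinates} of $\g w$ for the group $a$ are
$$
	\xi=u-u_a,\qquad \zeta_q=z_q-\Gamma f_{a,q}(u),\quad q\in[d].
$$
They define an affine bijection from $\R^d$ onto the set of the $(\xi,\zeta_1,\dots,\zeta_d)$ with $\sum_q\zeta_q=0$. In these coordinates, we attach to each triple an affine function of $\g w$:
$$
	e_{(a,1,j)}=\zeta_1-(4j-1)\xi,\qquad e_{(a,2,j)}=\zeta_2+(4j+1)\xi,\qquad e_{(a,q,j)}=\zeta_q\ \mbox{ for } q\geq3 .
$$

{\em Part i)} For a number $\eta\in(0,1]$ fixed below, let $\g w_v(\sigma,\rho)$ be the model whose local coordinates for the group $v$ are
$$
	\xi=\sigma d\eta,\qquad\zeta_1=\sigma\rho d\eta,\qquad\zeta_2=-\sigma\rho d\eta-(d-2)\eta,\qquad\zeta_q=\eta\ \mbox{ for }q\geq3 .
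$$
It is affine in $(\sigma,\sigma\rho)$.

{\em Part ii)} At this model,
$$
	e_{(v,1,j)}=d\eta\,\sigma(\rho-4j+1),\qquad e_{(v,2,j)}=d\eta\,\sigma(4j+1-\rho)-(d-2)\eta ,
$$
and $e_{(v,q,j)}=\eta$ for $q\geq3$. Thus, \eqref{eq:kept} implies $e_{(v,q,j)}\geq\eta$. For a triple $i$ accepted by $v$, the value $e_i(\g w_v(\sigma,\rho))$ is affine in $\eta$. By Lemma~\ref{lem:nested} and $|u_v-u_a|\leq1/4$, it is at least $\Gamma R^{-H}/4-(4G+1)/4=2$ at $\eta=0$. We fix $\eta$ small enough for all these values to be at least $1\geq\eta$.

Choose $W$ such that $\W$ contains all the models $\g w_v(\sigma,\rho)$. Then, choose $\epsilon\geq W+1$ such that all the functions $e_i$ are at most $2\epsilon$ on $\W$. For a triple $i$, define $(\g x_i,y_i)$ by the identity
$$
	y_i-\g w^T\g x_i=\epsilon+\eta/2-e_i(\g w).
$$
For a padding index, take $\g x_i=(1,0,\dots,0)$ and $y_i=0$. Finally, number the points from 1 to $N$ and add $\delta(l,l^2,\dots,l^{d+1})$ to the $l$th vector $(y_i,\g x_i)$. The determinant of any $d+1$ of these vectors is a polynomial in $\delta$ whose leading coefficient is a nonzero multiple of a Vandermonde determinant. So, for a small $\delta>0$, the points are in general position and all the residuals have changed by less than $\eta/2$ on $\W$. The padding points are then inliers of every model of $\W$. Moreover, for a triple $i$ and $\g w\in\W$,
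\begin{equation}\label{eq:sandwich}
	e_i(\g w)\geq\eta\ \Rightarrow\ \g w\in P_i\ \Rightarrow\ e_i(\g w)>0 .
\end{equation}
The first implication proves ii).

{\em Part iii)} Fix $\g w\in\W$ and a group $a$. Suppose that the $d$ points $(a,q,j)$, $q\in[d]$, are all inliers for some $j$. By~\eqref{eq:sandwich}, $\zeta_q>0$ for $q\geq3$, hence $\zeta_1+\zeta_2\leq0$, and
$$
	(4j-1)\xi<\zeta_1\leq-\zeta_2<(4j+1)\xi .
$$
This gives $\xi>0$ and $|\zeta_1/\xi-4j|<1$, which holds for at most one $j$. Thus, every group contains at least $G-1$ outliers of $\g w$. Conversely, by ii), $\g w_v(1,2)$ has at most $G$ outliers in each group. Indeed, $v$ rejects only one class of every other group, and~\eqref{eq:kept} holds for all $q\geq2$.

Regarding the size of the numbers, $G$, $b^H$ and $R^H$ are bounded by a polynomial in $N$. The coefficients of the $e_i$ therefore have polynomially bounded numerators and denominators. Each of $1/\eta$, $W$, $\epsilon$ and $1/\delta$ can then in turn be taken as a polynomially bounded integer. For $\delta$, this follows from Cauchy's lower bound on the nonzero roots of a polynomial.
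\end{proof}

For $d=2$, if the last perturbation is omitted, the first entry of every $\g x_i$ is $\pm1$. After changing the sign of some pairs $(\g x_i,y_i)$, the instance thus amounts to fitting a straight line with an intercept to points of the plane.

\subsection{Fractional solutions that satisfy all sparse cuts}
\label{sec:frac}

From now on, we fix integers $m\geq1$ and $s\geq d$ and consider the instance of Lemma~\ref{lem:data} with
\begin{equation}\label{eq:G}
	G=2s\big(n^H+d(m+H)+1\big).
\end{equation}

A {\em state} is a pair $(c,X)$, where $c$ is a word of length at most $H$ and $X\subseteq I$ is a set of discarded points. It defines a partial assignment of $\g\beta$:
$$
	\beta_i=\begin{cases}1,&\mbox{if $i\in X$ or $c$ rejects $i$},\\ 0,&\mbox{if $i\notin X$ and $c$ accepts $i$}.\end{cases}
$$
The remaining indexes are {\em free}. Extending $c$ or adding free indexes to $X$ extends this partial assignment. We say that a node {\em contains} the state if every $\g\beta\in\{0,1\}^I$ that agrees with the partial assignment satisfies the branching constraints of the node.

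\begin{lemma}\label{lem:open}
If a node $\nu$ of a tree of width $d-1$ contains a state $(c,X)$ with $|X|\leq d(m+H)$, then $\nu$ is not closed for $L_s$.
\end{lemma}
\begin{proof}
Extend $c$ to a word $v\in\A^H$. Then, $\nu$ contains $(v,X)$, whose free indexes all belong to the group $v$. Let $\hat{\g w}$ be the value at $(0,0)$ of the affine function of Lemma~\ref{lem:data}~i). Let $\hat{\g\beta}$ agree with the partial assignment of $(v,X)$ and, for a free index $i=(v,q,j)$, set
$$
	\hat\beta_i=\frac12-\frac1{4s}\ \mbox{ if } q\leq2,\qquad\hat\beta_i=0\ \mbox{ if }q\geq3 .
$$
The word $v$ rejects $(n^H-1)G$ indexes. Therefore, by~\eqref{eq:G} and Lemma~\ref{lem:data}~iii),
$$
	\sum_{i\in I}\hat\beta_i\leq|X|+(n^H-1)G+G-\frac G{2s}\leq n^H(G-1)-1\leq k-1 .
$$

All the inequalities that define $L_s(\nu)$, including those of the linear relaxation and the branching constraints, are valid on $\F_\nu$ and involve at most $s$ entries of $\g\beta$. Take any one of them and let $S$ index its entries of $\g\beta$. To show that $(\hat{\g w},\hat{\g\beta})$ satisfies it, it is enough to find a random point $(\g w,\g\beta)$ of $\F_\nu$ such that $\mathbb E\g w=\hat{\g w}$ and $\mathbb E\beta_i=\hat\beta_i$ for all $i\in S$.

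Choose a set $U\subseteq[G]$ of exactly $s$ elements that includes every $j$ for which $S$ contains an index $(v,q,j)$. Draw $j_0$ uniformly from $U$ and then draw
$$
	(\sigma,\rho)=\begin{cases}(+1,\ 4j_0),&\mbox{with probability }1/2,\\ (-1,\ 4j_0-2),&\mbox{with probability }1/4,\\ (-1,\ 4j_0+2),&\mbox{with probability }1/4 .\end{cases}
$$
Let $\g w=\g w_v(\sigma,\rho)$. Complete the partial assignment by setting a free $\beta_i$ to 0 if $i$ satisfies~\eqref{eq:kept}, and to 1 otherwise. By Lemma~\ref{lem:data}~ii), $(\g w,\g\beta)$ is in $\F$, and it is in $\F_\nu$ because $\nu$ contains $(v,X)$. Since $\mathbb E\sigma=\mathbb E(\sigma\rho)=0$, we have $\mathbb E\g w=\hat{\g w}$.

The equality $\mathbb E\beta_i=\hat\beta_i$ only needs to be checked for a free index $i=(v,q,j)\in S$ with $q\leq2$. Given $j_0\neq j$, each of the numbers $\rho-4j+1$ and $4j+1-\rho$ has the same nonzero sign for the three values of $\rho$. So, \eqref{eq:kept} holds with probability $1/2$. Given $j_0=j$, the three values of $\sigma(\rho-4j+1)$ are $1,1,-3$ and those of $\sigma(4j+1-\rho)$ are $1,-3,1$. So, \eqref{eq:kept} holds with probability $3/4$. As $j_0=j$ has probability $1/s$, we obtain $\mathbb E\beta_i=1/2-1/(4s)$.
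\end{proof}

\subsection{Counting the leaves}
\label{sec:count}

We now follow the states down the tree. At each branching that matters, one child can be reached by discarding fewer than $d$ points, and another one by also appending a letter to $c$. This is an adversary argument of the kind used for tree-like resolution \citep{Pudlak00,Beyersdorff13}.

\begin{proposition}\label{prop:count}
For the instance of Lemma~\ref{lem:data} with $G$ as in~\eqref{eq:G}, every tree of width $d-1$ that is complete for $L_s$ has at least $\binom{m+H}{H}$ leaves.
\end{proposition}
\begin{proof}
We prove the following claim for all $0\leq t\leq m$ and $0\leq h\leq H$: if a node $\nu$ contains a state $(c,X)$ with
$$
	|c|\leq H-h\qquad\mbox{and}\qquad|X|\leq d(m+H-t-h),
$$
then the subtree rooted at $\nu$ has at least $\binom{t+h}h$ leaves. The proposition is the case of the root, with the empty word, $X=\emptyset$, $t=m$ and $h=H$.

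We use induction on the height of the subtree. The claim is trivial if $t=0$ or $h=0$, so let $t,h\geq1$. By Lemma~\ref{lem:open}, $\nu$ is not a leaf. Let $B$ be its branching set and $F\subseteq B$ the set of free indexes in $B$, so that $|F|\leq d-1$. Call {\em completion} a vector of $\{0,1\}^B$ that agrees with the state on $B\setminus F$. Let $\nu'$ be a child whose polyhedron $Q'$ contains the completion equal to 1 on $F$.

If $Q'$ contains all the completions, then $\nu'$ contains $(c,X)$ and the claim follows by induction.

Otherwise, some completion $\g\beta''$ lies outside $Q'$, and thus in the polyhedron of another child $\nu''$. The node $\nu'$ contains $(c,X\cup F)$. By induction, its subtree has at least $\binom{t-1+h}{h}$ leaves.

To find a state for $\nu''$, note that $|c|<H$ and that $c$ is a prefix of the group of every index in $F$. Since $|F|\leq d-1$, one of the $d$ types differs from the classes of all the indexes in $F$. Among the $d$ letters of this type, some letter $\alpha$ also differs from $a_{|c|+1}$ for all $(a,q,j)\in F$. By Definition~\ref{def:accept}, the word $c\alpha$ accepts all of $F$. Hence, the partial assignment of the state
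$$
	\big(c\alpha,\ X\cup\{i\in F:\beta''_i=1\}\big)
$$
extends that of $(c,X)$ and equals $\g\beta''$ on $B$. The node $\nu''$ contains this state. By induction, its subtree has at least $\binom{t+h-1}{h-1}$ leaves.

The two subtrees are disjoint and $\binom{t-1+h}h+\binom{t+h-1}{h-1}=\binom{t+h}h$, which proves the claim.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $\gamma\in(0,1]$. For every sufficiently large $N$, there is an instance with $N$ points in general position, described by rational numbers of $\O(\log N)$ bits, on which every tree of width $d-1$ that is complete for some $L_s$ with $s\leq N^{1-\gamma}$ has at least
$$
	N^{(\gamma^2/20)\log_dN}
$$
leaves.
\end{theorem}
\begin{proof}
The bound $L_s$ is nondecreasing in $s$, so it suffices to treat $s=\max\{d,\lceil N^{1-\gamma}\rceil\}$. Take $m=\lfloor N^{\gamma/3}\rfloor$ and $H=\lfloor\log_nm\rfloor$. Then, $n^H\leq m$, and~\eqref{eq:G} gives $dGn^H=\O(sm^2)=\O(N^{1-\gamma/3})$, which is at most $N$ for large $N$. By Proposition~\ref{prop:count} and $n=d^2$, the logarithm of the size of the tree is at least
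$$
	\ln\binom{m+H}H\geq H\ln\frac mH=(1-o(1))\frac{(\ln m)^2}{2\ln d}=(1-o(1))\frac{\gamma^2(\ln N)^2}{18\ln d}.
$$
This exceeds $\gamma^2(\ln N)^2/(20\ln d)$ for large $N$.
\end{proof}

Theorems~\ref{thm:single}, \ref{thm:sums} and~\ref{thm:lower} together prove~\eqref{eq:main}. With Proposition~\ref{prop:kernel}, they also give the worst case over the instances with at most $k$ outliers and any number of points: it is $k^{\Theta(\log k)}$ for $r<d$, and $\O(k^{(d+1)^2})$ for $r\geq d$. The lower bound does not require a large proportion of outliers, since Proposition~\ref{prop:count} holds with any number of padding points.

\paragraph{Remark} Some restriction on the cuts is unavoidable, because the valid inequality $\sum_i\beta_i\geq k$ closes the root. Fixing variables by reduced costs or by strong branching does not escape Theorem~\ref{thm:lower}. Each such step is a branching with one closed child, so leaving these steps out of the count saves at most a factor $N+1$. On the other hand, the theorem does not cover branching on $\g w$, or added constraints that remove feasible points. Examples of the latter are the optimality conditions of \citet{Meng26} and conflict constraints learned from the cost of the best known solution.

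\section{Conclusions}
\label{sec:conclusion}

We determined, up to the constant in the exponent, the worst-case size of the smallest branch-and-bound tree for the big-$M$ formulation of saturated $\ell_0$-loss minimization with fewer than $d$ variables per branching. This size is $N^{\Theta(\log N)}$. In the worst case, no choice of branching variables or of sparse cuts can therefore match the polynomial time of the enumeration of \citet{Lauer18}. The same formulation has polynomial trees as soon as $d$ variables can be used in a branching.

Two questions remain open. The constant in front of $\log N$ in the exponent is only located between the orders $1/\log d$ and $d^2$. In addition, the hard instances are highly structured, so our results do not by themselves account for the computing times observed on random data. We do not know whether branching on single variables admits polynomial trees for Gaussian noise and a constant fraction of outliers.

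\end{document}
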